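# Inference on dependence structure under an arbitrary copula: known error laws and concordance ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dependence diagram marks the regions where an estimate of the quantile dependence function is significantly different from zero. Its finite-sample calibration presupposes independence everywhere. We remove this restriction for i.i.d. observations with continuous margins in any fixed dimension. We construct a randomised rank estimator of the joint distribution function on a fine random grid. Given a small pilot sample, its error has a completely known law, apart from an observable event of probability at most $K\exp(-cn^{1/10})$. The estimator is asymptotically equivalent to the empirical distribution function, uniformly over all copulas. This gives diagrams with finite-sample familywise error control, and confidence bands on interior cubes that are valid for every copula. For twice continuously differentiable copulas the bands agree asymptotically with the large-sample ones.

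A variant of the estimator is stochastically increasing in the concordance ordering as a whole random function, once $n$ exceeds a bound depending only on the dimension. It yields tests of positive quadrant dependence with exact size and monotone power. Such an estimator can be uniformly root-$n$ consistent, or it can be asymptotically equivalent to the empirical copula under independence. We prove that it cannot be both.

## 1. Introduction

Once independence has been rejected, one wants to know where the variables are dependent and in which direction. For this purpose Ledwina (2014) introduced the quantile dependence function $q$, a standardised difference between the copula and the independence copula. Ćmiel and Ledwina (2024) estimate $q$ through the empirical checkerboard copula $\bar C_n$ and colour the cells in which the estimate crosses a barrier. They call the display the dependence diagram. Their finite-sample theory has two parts, and each leaves a basic question open.

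The first part is that ranks are distribution-free under independence. A diagram, however, is read when the variables are dependent, and then the law of the estimation error is unknown. Resampling approximates this law asymptotically (Beran and Millar, 1986; Fermanian et al., 2004; Segers, 2012). Exponential inequalities (Kiefer, 1961) hold in finite samples but do not adapt to the distribution. For a bounded mean, Romano and Wolf (2000) showed that finite-sample validity is compatible with efficiency, by guarding against the worst case in a preliminary confidence set.

The second part is that the estimator respects the concordance ordering at each fixed point. Results of this kind go back to Lehmann (1966) and Yanagimoto and Okamoto (1969); see also Ledwina and Wyłupek (2014). Comparisons of the whole rank configuration were obtained under stronger orderings (Schriever, 1987), and Ledwina (2014) notes the lack of a counterpart for more general rank statistics. The question matters because tests of positive quadrant dependence (PQD) are commonly calibrated under independence (Gijbels et al., 2010; Tang et al., 2021).

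Our first contribution is an estimator that is asymptotically indistinguishable from the usual one but has a known finite-sample error law, whatever the copula, apart from a rare observable event. It provides valid diagrams and confidence bands.

Our second contribution is an estimator that preserves the concordance ordering as a random function, for all sufficiently large $n$. We also determine which asymptotic properties are compatible with this requirement.

We borrow several ideas. The duality between Poisson and gamma laws is classical (Garwood, 1936). Stein (1945) used a first sample to fix the error law of a second. Huber (2017) obtained a known relative error law by sequential sampling, whereas we need additive errors at a fixed sample size. Poissonisation, randomisation and dyadic decompositions are combined in asymptotic equivalence theory (Brown et al., 2004). Our use of Laplace noise follows Dwork et al. (2006).

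Section 2 fixes the notation and Section 3 presents the estimator. Diagrams and bands are treated in Section 4, and concordance ordering in Section 5. Section 6 concludes. The proofs are in the Supplementary Material.

## 2. Quantile dependence function $q$

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^m$, $m\ge2$, with distribution function $H$, continuous margins $F^{(1)},\dots,F^{(m)}$ and copula $C$. Write $F(y)=(F^{(k)}(y_k))_{k\le m}$, and let $H_n$ and $F_n$ be the empirical counterparts. With $\Pi(t)=\prod_kt_k$, put
$$q=(C-\Pi)/\sigma,\qquad \bar q_n=(\bar C_n-\Pi)/\sigma\qquad\text{on }(0,1)^m .$$
Here $\bar C_n$ is the multilinear interpolation of the empirical copula, and $\sigma^2$ is the asymptotic variance of $\sqrt n\,\bar C_n$ under independence. The function $\sigma$ is positive and continuous. For $m=2$ we have $\sigma^2(u,v)=uv(1-u)(1-v)$. On the scale of the data, the numerators are
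$$\Delta=H-\Pi\circ F=(C-\Pi)\circ F,\qquad \Delta_n=H_n-\Pi\circ F_n=(\bar C_n-\Pi)\circ F_n .$$

Calibration under independence does not justify local statements. If $m=2$, $C$ is smooth and $q(u,v)=0$, then the asymptotic variance of $\sqrt n\,\bar q_n(u,v)$ is
$$1+\frac{\{\partial_1C(u,v)-v\}^2}{v(1-v)}+\frac{\{\partial_2C(u,v)-u\}^2}{u(1-u)},$$
which typically exceeds 1 where $q$ changes sign.

Throughout, $\|\cdot\|$ is the supremum norm, and $K,c$ are positive constants that depend only on $m$ and may change between appearances. For a function $f$ on the cube, $f^{(k)}(t_k)$ is its value when all other arguments equal 1, and $f(B)$ is the $f$-volume of a box $B$. We remove margins with the linear operator
$$Sf(t)=f(t)-\sum_kf^{(k)}(t_k)\prod_{l\ne k}t_l+(m-1)f(\mathbf 1)\Pi(t).$$
We have $\|Sf\|\le2m\|f\|$ and $S\Pi=0$, and $Sf=f$ when all $f^{(k)}$ vanish. If $\tau(t)=(\tau_k(t_k))_{k\le m}$ takes values in the cube and $\tau(\mathbf 1)=\mathbf 1$, then $S(\Pi\circ\tau)$ is a first-order Taylor remainder of $\Pi$. Hence
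$$\|S(\Pi\circ\tau)\|\le K\|\tau-\mathrm{id}\|^2. \tag{1}$$

## 3. New estimator and its properties

### 3.1. Completing a Poisson count

Let $\Gamma(a)$ denote a freshly drawn gamma variable with shape $a$ and scale 1, with $\Gamma(a)=0$ for $a\le0$.

**Proposition 1.** *Let $N$ be Poisson with mean $\mu$, and let $M\ge1$ be an integer. Then $Y=M-\Gamma(M-N)$ has the same law as $\min\{M,\mu+\xi\}$, where $\xi=M-\Gamma(M)$. Almost surely, $Y<M$ if and only if $N<M$.*

Thus, unless the count reaches the *cap* $M$, the error $Y-\mu$ is a variable whose law is free of $\mu$. The added noise has variance $M-N$, so a cap only slightly above $\mu$ costs little. On a single fine partition the noise of all cells would accumulate. We therefore use many partitions and extract only local contrasts from the fine ones.

### 3.2. Construction

Choose integers $0\le L\le J$, and put $d=2^J$ and $\mathbb T=\{1/d,\dots,1\}^m$. A function on $\mathbb T$ is identified with its multilinear interpolant, taken to be zero when some $t_k=0$. The sample is divided in advance into disjoint blocks.

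*Cut points.* For each $k$ take a separate block of $n_0\ge d$ observations. For $0<i<d$, let $x_k(i/d)$ be the $\lceil in_0/d\rceil$-th smallest of their $k$-th coordinates. Put $x_k(0)=-\infty$ and $x_k(1)=\infty$, and define
$$x(t)=(x_k(t_k))_{k\le m},\qquad \tau=F\circ x,\qquad G=H\circ x=C\circ\tau .$$
The $\tau_k$ are independent vectors of uniform order statistics, so the law of $\tau$ is known. An observation *falls in* a dyadic box $B=\prod_k(a_k,b_k]$ if its $k$-th coordinate lies in $(x_k(a_k),x_k(b_k)]$ for all $k$. Given the cut points, this has probability $G(B)$.

*Pilot.* Let $C^\circ$ be the empirical checkerboard copula of a further block of $n_0$ observations.

*Levels.* Let $I_j$ denote univariate linear interpolation between the multiples of $2^{-j}$, with $I_{-1}=0$. For $\mathbf j\in\{0,\dots,J\}^m$ put $|\mathbf j|=\max_kj_k$. Each level $\ell$ consists of a partition of the cube and an operator.

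- The *coarse level* $*$ has cubes of side $2^{-L}$ and the operator $D_*=I_L^{\otimes m}$.
- For each $\mathbf j$ with $|\mathbf j|>L$, the *fine level* $\mathbf j$ has boxes with sides $2^{-j_k}$ and the operator $D_{\mathbf j}=\bigotimes_k(I_{j_k}-I_{j_k-1})$.

For an array $(y_B)$ indexed by the boxes of level $\ell$, spread the mass $y_B$ uniformly over $B$. Let $D_\ell[y_B]$ be $D_\ell$ applied to the resulting distribution function. The operators sum to the identity, which gives the Faber–Schauder expansion
$$f=\sum_\ell D_\ell[f(B)]\qquad\text{for every function }f\text{ on }\mathbb T. \tag{2}$$

*Counts.* Each level has its own block of $n_\ell$ observations and an intensity $\lambda_\ell>0$. Each box has an integer cap $M_B\ge1$, which may depend on the pilot. Draw a Poisson variable $N_\ell$ with mean $\lambda_\ell$. Let $N_B$ count those of the first $N_\ell$ observations of the block that fall in $B$. Raise an *alarm* if some $N_\ell>n_\ell$ or some $N_B\ge M_B$.

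*Estimators.* If there is no alarm, put $Y_B=M_B-\Gamma(M_B-N_B)$ and
$$\hat G=\sum_\ell\lambda_\ell^{-1}D_\ell[Y_B],\qquad \tilde H=\hat G-\{\hat G(\mathbf 1)-1\}D_*C^\circ,\qquad \tilde\Delta=S\tilde H .$$
After an alarm put $\tilde H=\Pi$ and $\tilde\Delta=0$. These are estimators of $H\circ x$ and $\Delta\circ x$, and they use the data only through ranks.

*Reference errors.* Take independent $\xi_B=M_B-\Gamma(M_B)$ and an independent copy $\tau^*$ of $\tau$, and set
$$\Xi=\sum_\ell\lambda_\ell^{-1}D_\ell[\xi_B],\qquad W=\Xi-\Xi(\mathbf 1)D_*C^\circ,\qquad Z=S(W+\Pi\circ\tau^*).$$
Given the pilot, these can be simulated without knowing $H$.

### 3.3. Properties

Validity holds for any choice of the parameters. For asymptotic statements we use the *standard tuning*. Take any $L=L_n$ with $2^{(2m+1)L}\le n^{1/4}$, put $\varepsilon=2^{-L/4}$, and set
$$n^{3/5}\le d<2n^{3/5},\qquad n_0=\lfloor\gamma\varepsilon n\rfloor,$$
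$$\lambda_{\mathbf j}=\gamma n2^{-|\mathbf j|/2},\qquad n_{\mathbf j}=\lfloor2\lambda_{\mathbf j}\rfloor,\qquad M_B=\lceil6\lambda_{\mathbf j}2^{-|\mathbf j|}\rceil\quad\text{at fine levels},$$
$$\lambda_*=(1-\varepsilon/2)n,\qquad n_*=\lfloor(1-\varepsilon/4)n\rfloor,\qquad M_B=\lceil\lambda_*\{C^\circ(B)+n^{-1/4}\}\rceil\quad\text{at the coarse level}.$$
Here $1/\gamma=4\{2m+1+2\sum_{j\ge1}(j+1)^m2^{-j/4}\}$. All blocks then fit into the sample, with room for $m$ further blocks of size $n_0$. This tuning presupposes that $n$ is large enough for $n_0\ge d$.

**Theorem 1.** *Let $H$ be any distribution function with continuous margins.*

1. *For any choice of the parameters and any Borel set $\mathcal E$, which may depend on the pilot,*
$$P\big(\text{no alarm},\ (\tilde H-G,\tau)\in\mathcal E\mid\text{pilot}\big)\le P\big((W,\tau^*)\in\mathcal E\mid\text{pilot}\big). \tag{3}$$
*The same inequality holds with $\tilde\Delta-\Delta\circ x$ on the left and $Z$ on the right.*
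2. *Under the standard tuning, $P(\text{alarm})\le K\exp(-cn^{1/10})$.*
3. *Under the standard tuning,*
$$E\|\tilde H-H_n\circ x\|+E\|\tilde\Delta-\Delta_n\circ x\|\le K2^{-L/8}n^{-1/2}.$$

Applying (3) to the complement of $\mathcal E$ shows that its two sides differ by at most the conditional probability of an alarm.

**Remark 1.** If $L_n\to\infty$, then $\tilde\Delta$ differs from the usual estimator by $o_P(n^{-1/2})$, uniformly over all copulas, singular ones included. If $L=0$, the pilot plays no role. The estimator is then still root-$n$ consistent, and a single reference law serves all copulas.

**Remark 2.** Some exceptional event is unavoidable. Given the pilot and the cut points, the law of any statistic under $(1-\theta)H+\theta H'$ is polynomial in $\theta$. Characteristic functions show that a nontrivial location family is not.

## 4. Inspection of dependence structure

### 4.1. Acceptance regions and the dependence diagram

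At the interior points of $\mathbb T$ put $\tilde Q=\sqrt n\tilde\Delta/\sigma$ and $Q^*=\sqrt nZ/\sigma$. Group these points into cells $A$, with barriers $\ell^-(A)$ and $\ell^+(A)$ that may depend on the pilot. Colour $A$ pink if $\max_A\tilde Q>\ell^+(A)$, and blue if $\min_A\tilde Q<\ell^-(A)$. After an alarm, colour nothing.

A pink colour is *false* if $q(\tau(t))\le0$ for all $t\in A$, that is, if the dependence is positive at none of the cut points of the cell. A false blue colour is defined symmetrically.

**Corollary 1.** *The following hold for every copula and any choice of the parameters.*

1. *If, given the pilot, $Q^*$ respects all barriers with probability at least $1-\alpha$, then the probability of any false colour is at most $\alpha$.*
2. *Let $P(Z\in\mathcal E\mid\text{pilot})=1-\alpha$. The confidence region $\tilde\Delta-\mathcal E$ for $\Delta\circ x$, replaced by the whole space after an alarm, has coverage between $1-\alpha$ and $1-\alpha+P(\text{alarm})$.*

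Indeed, a false colour forces $\sqrt n(\tilde\Delta-\Delta\circ x)/\sigma$ across a barrier, so both parts follow from Theorem 1. With a single finite barrier, part 1 gives a valid local test.

### 4.2. Confidence band for $q$

We now pass from the cut points to prescribed quantile levels $u\in\mathcal K=[a,1-a]^m$, where $0<a<1/2$. Put $r_n=n^{-9/20}$. Regarding $C^\circ$ as a distribution function on $\mathbb R^m$, define
$$a_k(u)=n^{1/8}\{C^\circ(u+n^{-1/8}e_k)-C^\circ(u)\}\in[0,1],$$
$$\hat C(u;t)=\tilde H(t)-\sum_ka_k(u)\{\tilde H^{(k)}(t_k)-u_k\},$$
$$\mathbb T(u)=\{t\in\mathbb T:|\tilde H^{(k)}(t_k)-u_k|\le r_n\text{ for all }k\}.$$
Let $\delta(\tau)$ be the largest increment of any $\tau_k$ between neighbouring grid points, with $\tau_k(0)=0$. Let $t(u)$ be the smallest $t\in\mathbb T$ with $\tau(t)\ge u$. For a function $w$ on $\mathbb T$ put
$$V(w,\tau)=\sup_{u\in\mathcal K}\frac{\big|w(t(u))-\sum_ka_k(u)w^{(k)}(t_k(u))\big|+m\delta(\tau)}{\sigma(u)}$$
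if $\max_k\|w^{(k)}\|+\delta(\tau)\le r_n$, and $V(w,\tau)=\infty$ otherwise.

Let $v$ be the $(1-\alpha)$-quantile of $V(W,\tau^*)$ given the pilot. The band at $u$ is the smallest interval containing all the points
$$\{\hat C(u;t)-\Pi(u)\}/\sigma(u)\pm v,\qquad t\in\mathbb T(u).$$
It is the whole line if $v=\infty$ or there is an alarm.

**Theorem 2.** *For every copula and any choice of the parameters, the band covers $q$ on $\mathcal K$ with probability at least $1-\alpha$.*

*Suppose in addition that $C$ is twice continuously differentiable on $(0,1)^m$, and that the standard tuning is used with $L_n\to\infty$. Then, uniformly on $\mathcal K$, the ends of the band are*
$$\bar q_n\pm v_\alpha(C)n^{-1/2}+o_P(n^{-1/2}),$$
*where $v_\alpha(C)$ is the $(1-\alpha)$-quantile of the limit law of $\sqrt n\sup_{\mathcal K}|\bar q_n-q|$.*

## 5. Concordance ordering and tests of PQD

### 5.1. An order-preserving estimator

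We say that an estimator $\hat C$ *preserves the concordance ordering* if
$$C\le C'\text{ pointwise}\quad\Longrightarrow\quad E_C\psi(\hat C)\le E_{C'}\psi(\hat C)$$
for every bounded measurable functional $\psi$ that is nondecreasing in the pointwise order. For $m>2$ this is the lower orthant ordering, but we keep the name. Proposition 2 of Ćmiel and Ledwina (2024) concerns only functionals of a single value $\hat C(u,v)$.

Start from the standard tuning, and put
$$s=\sqrt n\,2^{-(m+1)L},\qquad \kappa=2^{m+3}m/s,\qquad \mathbb T_*=\{2^{-L},2\cdot2^{-L},\dots,1\}^m .$$
We make three changes.

- At the coarse level, drop the caps and put $Y_B=N_B+s\zeta_B$, with independent standard Laplace variables $\zeta_B$.
- For each $k$ take a new block of $n_0$ observations. Raise an alarm if more than $2n_0/d$ of their $k$-th coordinates lie between two neighbouring cut points. Independently, raise an alarm with probability $1/n$. We call these the *extra alarms*.
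- Put $\Lambda f=Sf+\kappa\sum_{t\in\mathbb T_*}Sf(t)$. Without an alarm, let $\check C_n$ be $\Pi+\Lambda\hat G$ on $\mathbb T$, truncated to $[0,1]$. After an alarm, let $\check C_n$ equal the constant $\mathbb 1\{X'\le x(T)\}$ on $\mathbb T$. Here $T$ is uniform on $\mathbb T$, and $X'$ is an observation from the otherwise unused pilot block.

The fine levels form a location family, up to a very small defect. The term with $\kappa$ compensates for the dependence of the coarse noise on $C$. The output after an alarm absorbs the defect.

**Theorem 3.** *There is $\bar n$, depending only on $m$, such that the following hold for $n\ge\bar n$ and $2^{(2m+1)L}\le n^{1/4}$.*

1. *$\check C_n$ preserves the concordance ordering.*
2. *$\sup_CE_C\|\check C_n-C\|\le K2^{(2m+1)L}n^{-1/2}$.*
3. *If $L_n\to\infty$, then $\sqrt n\|\check C_n-\bar C_n\|\to0$ in probability under independence, and hence under all contiguous alternatives.*

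### 5.2. Tests

**Corollary 2.** *Let $n\ge\bar n$, let $C_0$ be any copula, and let $\mathcal T$ be a measurable nonincreasing functional. Reject for large $\mathcal T(\check C_n)$, with the critical value and boundary randomisation that give rejection probability $\alpha$ under $C_0$. Then the power is nonincreasing in $C$. In particular, the size over $\{C\ge C_0\}$ is exactly $\alpha$, and the test is unbiased against every $C\le C_0$.*

*Suppose further that $C_0=\Pi$, $L_n\to\infty$ and $\mathcal T(f)=\Psi(\sqrt n(f-\Pi))$ with $\Psi$ continuous in the supremum norm. Assume that the limiting distribution function under independence is continuous and strictly increasing at its $(1-\alpha)$-quantile. Then, under independence and contiguous alternatives, this test and the one based on $\bar C_n$ agree with probability tending to one.*

The first part holds because the test function is a nonincreasing functional of $\check C_n$. The second follows from part 3 of Theorem 3 and the continuous mapping theorem.

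Examples are the one-sided Kolmogorov–Smirnov and Cramér–von Mises statistics. Another is the one-sided version of the statistic $T_n$ of Ćmiel and Ledwina (2024), on a fixed grid and with a fixed trimming fraction.

### 5.3. What cannot be achieved

**Theorem 4.** *Let $\hat C_n$ be any estimators, possibly randomised, that preserve the concordance ordering. Suppose that $\sqrt n\|\hat C_n-\bar C_n\|\to0$ in probability under independence. Then*
$$\sqrt n\,\sup_CE_C\|\hat C_n-C\|\to\infty .$$
*This also holds along subsequences, and when the margins are known.*

Consider three properties: order preservation, uniform root-$n$ risk, and equivalence to $\bar C_n$ under independence. Any two of them can be attained, by $\check C_n$ with $L=0$, by $\check C_n$ with $L_n\to\infty$, or by $\bar C_n$. All three cannot. In particular, $\bar C_n$ fails to preserve the ordering as a random function for all large $n$. Theorem 4 is sharp, because by Theorem 3 the divergence can be arbitrarily slow.

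## 6. Conclusion and discussion

Local statements about the sign of dependence can be given finite-sample guarantees under every copula, with no first-order change in the estimator. Tests of PQD can have exact size and monotone power while keeping their local power.

The results have limits. The estimators are randomised, split the sample, and are not themselves copulas. The constants were chosen for short proofs, so the standard tuning and $\bar n$ correspond to very large samples. Inequality (3) allows any tuning, for instance a small grid with $J=L$, but we have not studied numerical performance. Finally, equivalence is proved in the unweighted supremum norm, so we claim no efficiency for $q$ in shrinking neighbourhoods of the boundary.

## References

Beran, R., Millar, P.W. (1986). Confidence sets for a multivariate distribution. *Ann. Statist.* 14, 431–443.

Brown, L.D., Carter, A.V., Low, M.G., Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32, 2074–2097.

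Ćmiel, B., Ledwina, T. (2024). Detecting dependence structure: visualization and inference. arXiv:2410.05858.

Dwork, C., McSherry, F., Nissim, K., Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography*, 265–284.

Fermanian, J.-D., Radulović, D., Wegkamp, M. (2004). Weak convergence of empirical copula processes. *Bernoulli* 10, 847–860.

Garwood, F. (1936). Fiducial limits for the Poisson distribution. *Biometrika* 28, 437–442.

Gijbels, I., Omelka, M., Sznajder, D. (2010). Positive quadrant dependence tests for copulas. *Canad. J. Statist.* 38, 555–581.

Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures Algorithms* 50, 173–182.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* 11, 649–660.

Ledwina, T. (2014). Dependence function for bivariate cdf's. arXiv:1405.2200.

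Ledwina, T., Wyłupek, G. (2014). Validation of positive quadrant dependence. *Insurance Math. Econom.* 56, 38–47.

Lehmann, E.L. (1966). Some concepts of dependence. *Ann. Math. Statist.* 37, 1137–1153.

Romano, J.P., Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

Schriever, B.F. (1987). An ordering for positive dependence. *Ann. Statist.* 15, 1208–1214.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18, 764–782.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16, 243–258.

Tang, C.-F., Wang, D., El Barmi, H., Tebbs, J.M. (2021). Testing for positive quadrant dependence. *Amer. Statist.* 75, 23–30.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

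Yanagimoto, T., Okamoto, M. (1969). Partial orderings of permutations and monotonicity of a rank correlation statistic. *Ann. Inst. Statist. Math.* 21, 489–506.

## Supplementary Material

### A.1. Preliminaries

By rank invariance we may take the margins to be uniform, so that $H=C$ and $x$ can be identified with $\tau$. A quantity is *negligible* if it is at most $K\exp(-cn^{1/10})$. This property survives square roots and multiplication by fixed powers of $n$. Under the standard tuning,
$$2^L\le n^{1/20},\qquad n_0\ge cn^{79/80},\qquad \lambda_{\mathbf j}2^{-|\mathbf j|}\ge cn^{1/10}.$$

Kiefer (1961) proved that $P(\sqrt n\|H_n-H\|>r)\le Ke^{-cr^2}$ for all $H$, $n$ and $r>0$. Since copulas are Lipschitz, it follows that
$$P\big(\sqrt{n_0}\,\{\|\tau-\mathrm{id}\|+\|C^\circ-G\|\}>r\big)\le Ke^{-cr^2}. \tag{A.1}$$

Differences of orthant indicators have $L_2$ bracketing numbers polynomial in the inverse radius, uniformly in $C$. For increments over distance $\delta\le1$, Lemma 19.36 of van der Vaart (1998) therefore bounds the expected oscillation of $\sqrt n(H_n-H)$ by $K\{\sqrt{\delta\log(e/\delta)}+n^{-1/2}\log(e/\delta)\}$. Consequently
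$$E\sup_{\|y-y'\|\le\delta}|(H_n-H)(y)-(H_n-H)(y')|\le K\delta^{1/4}n^{-1/2},\qquad \delta\ge n^{-1/2}. \tag{A.2}$$

Each increment of $\tau_k$ is a sum of at most $n_0/d+2$ uniform spacings. By a binomial tail bound, $P(\delta(\tau)>3/(2d))$ is negligible. We call $\tau$ *regular* if $\delta(\tau)\le3/d$.

Finally,
$$\|D_{\mathbf j}[y_B]\|\le\max_B|y_B|,\qquad \|D_*[y_B]\|\le\sum_B|y_B|. \tag{A.3}$$
The second bound is immediate. For the first, in one dimension $D_0[y](t)=ty$, while for $j\ge1$ the function $D_j[y]$ consists of disjoint tents of heights $(y_{2i-1}-y_{2i})/2$. These maps are contractions in the supremum norm, and so are their tensor products.

### A.2. Proofs of Proposition 1 and Theorem 1

For Proposition 1, realise $N$ as the number of points of a unit-rate Poisson process in $[0,\mu]$. Its $M$-th point $T_M$ has the law of $\Gamma(M)$. If $N\ge M$, then $T_M\le\mu$. Given $N$ with $N<M$, the variable $T_M-\mu$ has the law of $\Gamma(M-N)$. Hence $\Gamma(M-N)$ is distributed as $(T_M-\mu)_+$, which proves the claim. ∎

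*Part 1 of Theorem 1.* Extend each level's block to an infinite i.i.d. sequence. This changes nothing when there is no alarm. Given the pilot and the cut points, the counts $N_B$ of all levels are then independent Poisson variables with means $\mu_B=\lambda_\ell G(B)$.

By Proposition 1, the law of $(Y_B)$, restricted to the event that no cap is reached, is a restriction of the law of $(\mu_B+\xi_B)$. Requiring also $N_\ell\le n_\ell$ only decreases this measure. Thus
$$P\big(\text{no alarm},\ (Y_B-\mu_B)\in\cdot\mid\text{pilot},\tau\big)\le P\big((\xi_B)\in\cdot\mid\text{pilot}\big). \tag{A.4}$$
By (2), $\hat G-G=\sum_\ell\lambda_\ell^{-1}D_\ell[Y_B-\mu_B]$. Since $G(\mathbf 1)=1$ and $\tau$ is independent of the pilot, (3) follows.

Moreover, $G=\Delta\circ x+\Pi\circ\tau$, and $\Delta\circ x$ has vanishing margins. Hence $\tilde\Delta-\Delta\circ x=S(\tilde H-G+\Pi\circ\tau)$, which gives the statement about $Z$.

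*Part 2.* By Poisson tail bounds, each $P(N_\ell>n_\ell)$ is negligible. If $\tau$ is regular, the shortest side of a fine box gives $G(B)\le3\cdot2^{-|\mathbf j|}$. Then $\mu_B\le M_B/2$, and the cap is reached with probability at most $e^{-cM_B}$.

At the coarse level, (A.1) gives $\mu_B\le M_B-\lambda_*n^{-1/4}/2$ outside an event of negligible probability. The cap is then reached with probability at most $e^{-c\sqrt n}$. There are polynomially many boxes, so part 2 follows.

*Part 3.* Call a random function $f$ *small* if $E[\|f\|;\text{no alarm}]\le K2^{-L/8}n^{-1/2}$.

(i) *Fine levels.* The variables $\xi_B/\sqrt{M_B}$ have a uniformly bounded exponential moment, and level $\mathbf j$ has at most $2^{m|\mathbf j|}$ boxes. Hence
$$\lambda_{\mathbf j}^{-1}E\max_B|\xi_B|\le K|\mathbf j|\sqrt{M_B}/\lambda_{\mathbf j}\le K|\mathbf j|2^{-|\mathbf j|/4}n^{-1/2}.$$
At most $(j+1)^m$ levels have $|\mathbf j|=j$. By (A.3) and (A.4), the total contribution of the fine levels to $\hat G-G$ is small.

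(ii) *Coarse noise.* Given the pilot and counts that raise no alarm, $Y_B-N_B$ has mean zero and variance $M_B-N_B$. By (A.1), $E|M_B-N_B|\le Kn^{3/4}$. Since $2^{mL}\le n^{1/8}2^{-L/2}$, we get from (A.3)
$$E\big[\|\lambda_*^{-1}D_*[Y_B-N_B]\|;\text{no alarm}\big]\le K2^{mL}n^{-5/8}\le K2^{-L/2}n^{-1/2}.$$

(iii) *Coarse counts.* We have $\lambda_*^{-1}D_*[N_B]=(N_*/\lambda_*)D_*G+D_*U$, where $\lambda_*U$ is the sum of $\mathbb 1\{X_i\le x(\cdot)\}-G$ over the $N_*$ observations used. Put $U_n=H_n\circ x-G$.

The difference $nU_n-\lambda_*U$ is the corresponding sum over the other $n-N_*$ observations. Bound it by its supremum over all orthants, and use Kiefer's inequality together with $E|n-N_*|\le K\varepsilon n$. As $n/\lambda_*-1\le\varepsilon$, this shows that $U-U_n$ is small.

For regular $\tau$, the norm of $D_*U_n-U_n$ is at most the oscillation in (A.2) with $\delta=3\cdot2^{-L}$. So it is small too.

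Steps (i)–(iii) give
$$\hat G=H_n\circ x+(N_*/\lambda_*-1)D_*G+\text{small}. \tag{A.5}$$
Evaluating (A.5) at $\mathbf 1$ and substituting in the definition of $\tilde H$, we obtain
$$\tilde H-H_n\circ x=(N_*/\lambda_*-1)D_*(G-C^\circ)+\text{small}.$$
By (A.1) and independence, the first term has expected norm at most $K(nn_0)^{-1/2}$. Next,
$$\tilde\Delta-\Delta_n\circ x=S(\tilde H-H_n\circ x)+S(\Pi\circ F_n\circ x),$$
and by (1) the last term has expected norm at most $K/n_0$. After an alarm both errors are bounded, so part 2 completes the proof. ∎

### A.3. Proof of Theorem 2

With $w=\tilde H-G$ we have
$$\hat C(u;t)-C(u)=w(t)-\sum_ka_k(u)w^{(k)}(t_k)+\Big[C(\tau(t))-C(u)-\sum_ka_k(u)\{\tau_k(t_k)-u_k\}\Big]. \tag{A.6}$$
At $t=t(u)$ the bracket is a difference of two numbers in $[0,m\delta(\tau)]$. If $V(w,\tau)\le v<\infty$, then $t(u)\in\mathbb T(u)$, and (A.6) shows that the band contains $q(u)$ for every $u\in\mathcal K$. Coverage follows from (3).

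Now make the additional assumptions. By Theorem 1, $\|w\|=O_P(n^{-1/2})$, and $\delta(\tau)=o_P(n^{-1/2})$. So, with probability tending to one, every $\mathbb T(u)$ contains $t(u)$, and all its elements satisfy $\|\tau(t)-u\|\le2r_n$.

Smoothness and Kiefer's inequality give $\sup_{\mathcal K}|a_k-\partial_kC|=O_P(n^{-1/8})$. The bracket in (A.6) is therefore $O_P(r_n^2+r_nn^{-1/8})=o_P(n^{-1/2})$.

Put $\mathbb G_n=\sqrt n(H_n-H)$. By part 3 of Theorem 1 and (A.2), uniformly in $u\in\mathcal K$ and $t\in\mathbb T(u)$,
$$\sqrt n\{\hat C(u;t)-C(u)\}=\beta_n(u)+o_P(1),\qquad \beta_n(u)=\mathbb G_n(u)-\sum_k\partial_kC(u)\mathbb G_n^{(k)}(u_k).$$
The same computation, with $H_n$ in place of $\tilde H$ and the sample quantiles in place of $\tau(t)$, gives the usual expansion $\sqrt n(\bar C_n-C)=\beta_n+o_P(1)$ on $\mathcal K$.

It remains to show that $\sqrt n\,v\to v_\alpha(C)$ in probability. We have $\sqrt nV(w,\tau)=\sup_{\mathcal K}|\beta_n|/\sigma+o_P(1)$. The pilot has $o(n)$ observations, so deleting it changes $\beta_n$ by $o_P(1)$. Hence the conditional law of $\sqrt nV(w,\tau)$ given the pilot converges weakly, in probability, to the stated limit. By parts 1 and 2 of Theorem 1, so does that of $\sqrt nV(W,\tau^*)$.

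The limit is the law of the norm of a centred Gaussian element, so its support is an interval or a point. Its quantiles are therefore unique, and the conditional quantiles converge. ∎

### A.4. Proof of Theorem 3

*Part 1.* Take $n$ so large that $s\ge1$, $\kappa2^{mL}\le1$ and all caps are at least 3. Then $\|\Lambda f\|\le4m\|f\|$.

Let $C\le C'$. We condition on $\tau$, whose law does not depend on the copula. Put $h=(C'-C)\circ\tau\ge0$ and $G_\theta=G+\theta h$ for $0\le\theta\le1$. The margins of $h$ vanish, so $Sh=h$.

It suffices to consider continuous nondecreasing $\psi$ on $[0,1]^{\mathbb T}$ with $\psi(0)=0$ and $\psi(1)=1$. Let $\varphi$ be $\psi$ composed with truncation to $[0,1]$. For an arbitrary nonnegative vector $\mu=(\mu_B)$, run the procedure on independent Poisson counts with these means, ignoring the extra alarms. Define:

- $R(\mu)$, the probability of an alarm;
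- $A(\mu)=E[\varphi(\Pi+\Lambda\hat G);\text{no alarm}]$;
- $A_0(\mu)=E\varphi(\Pi+\Lambda\hat G_0)$, where $\hat G_0$ uses $Y_B=\mu_B+\xi_B$ at the fine levels and ignores all alarms.

Let $p$ be the conditional probability of no extra alarm. It depends only on $\tau$, and $p\le1-1/n$. With $\mu_B=\lambda_\ell G_\theta(B)$ and $\rho=d^{-m}\sum_{\mathbb T}G_\theta$,
$$E_\theta[\psi(\check C_n)\mid\tau]=(1-p)\rho+p(A+R\rho). \tag{A.7}$$
We show that its derivative in $\theta$, denoted by a prime, is nonnegative.

*Step 1: $A_0'\ge0$.* By mollification we may assume in this step that $\varphi$ is smooth with bounded gradient. Put $\Theta=\Pi+\Lambda\hat G_0$ and $\nu=E\nabla\varphi(\Theta)$, a vector with nonnegative entries. Let $z_B$ be the change in $\Theta$ caused by adding 1 to $Y_B$.

For a fine box, $\partial_BA_0=\langle\nu,z_B\rangle$. For a coarse box, differentiating the Poisson probabilities gives
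$$\partial_BA_0=E\{\varphi(\Theta+z_B)-\varphi(\Theta)\}=\int_0^1\langle E\nabla\varphi(\Theta+yz_B),z_B\rangle\,dy .$$
Shifting $s\zeta_B$ by $y\in[0,1]$ multiplies its density by a factor between $e^{-1/s}$ and $e^{1/s}$. Since $\nabla\varphi\ge0$ and $\|z_B\|\le4m/\lambda_*$,
$$|\partial_BA_0-\langle\nu,z_B\rangle|\le\frac{8m}{s\lambda_*}\sum_t\nu_t .$$
By (2), $\sum_B\mu_B'z_B=\Lambda h=h+\kappa\sum_{\mathbb T_*}h$. A grid point is a vertex of at most $2^m$ boxes of a level, so the coarse boxes satisfy $\sum_B|h(B)|\le2^m\sum_{\mathbb T_*}h$. Therefore
$$A_0'\ge\langle\nu,h\rangle+\Big(\kappa-\frac{2^{m+3}m}{s}\Big)\sum_{\mathbb T_*}h\,\sum_t\nu_t=\langle\nu,h\rangle\ge0 .$$

*Step 2: $p\max_B\{|\partial_B(A-A_0)|+|\partial_BR|\}$ is negligible along the path.* The first and pure second partial derivatives of $A$, $A_0$ and $R$ are bounded by 2 in absolute value. For a Poisson mean, they are expected differences of a $[0,1]$-valued function. For a gamma location, use the identity $g_M'=g_{M-1}-g_M$ for gamma densities.

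If $\tau$ is not regular, a binomial tail bound shows that $p$ is negligible, and we are done.

Let $\tau$ be regular. As in part 2 of Theorem 1, there is a negligible $\eta\in(0,1]$ with $R(\mu+ye_B)\le\eta$ for all $B$ and $0\le y\le1$. By the argument for (A.4), $0\le A_0-A\le R$ for every $\mu$. If $f$ is $R$ or $A-A_0$, Taylor's formula gives $|\partial_Bf(\mu)|\le2\eta/y+2y$ for $0<y\le1$. Taking $y=\sqrt\eta$ proves the claim.

*Step 3.* We have $\rho'=d^{-m}\sum_{\mathbb T}h$ and $\sum_B|\mu_B'|\le2^mn\sum_{\mathbb T}h$. By Steps 1 and 2, the derivative of (A.7) is at least
$$\rho'/n+p\{(A-A_0)'+\rho R'\}\ge\big(n^{-1}d^{-m}-Ke^{-cn^{1/10}}\big)\sum_{\mathbb T}h .$$
This is nonnegative for $n\ge\bar n$, with $\bar n$ depending only on $m$. Integrating over $\theta$ and $\tau$ proves part 1.

*Parts 2 and 3.* Since $\delta(\tau)\le3/(2d)$ outside an event of negligible probability, the total probability of an alarm is at most $1/n$ plus a negligible term. The Laplace noise contributes at most $2^{mL}s/\lambda_*\le2^{1-L}n^{-1/2}$ to $\hat G$ in expected norm. Hence (A.5) remains true, and by (1)
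$$S\hat G=\Delta_n\circ x+(N_*/\lambda_*-1)SD_*G+\text{small}. \tag{A.8}$$

By Kiefer's inequality and (A.1), $\Delta_n\circ x$ is within $Kn_0^{-1/2}\le K2^{L/8}n^{-1/2}$ of $C-\Pi$ in expected norm. The second term of (A.8) has expected norm at most $Kn^{-1/2}$. Also
$$\|\Lambda\hat G-S\hat G\|\le K2^{(2m+1)L}n^{-1/2}\|S\hat G\|. \tag{A.9}$$
Truncation does not increase the error, and interpolation adds at most $m/d$. This proves part 2.

Under independence, $\|SD_*G\|\le K\|G-\Pi\|\to0$ in probability. If $L_n\to\infty$, then (A.8) gives $S\hat G=\Delta_n\circ x+o_P(n^{-1/2})=O_P(n^{-1/2})$. So (A.9) is $o_P(n^{-1/2})$.

Finally, $\Delta_n\circ x=(\bar C_n-\Pi)\circ F_n\circ x$, and $F_n\circ x$ tends uniformly to the identity in probability. Under independence, $\sqrt n(\bar C_n-\Pi)$ converges weakly to a continuous Gaussian process (Segers, 2012), so it is asymptotically equicontinuous. Part 3 follows. ∎

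### A.5. Proof of Theorem 4

We take $m=2$. For larger $m$, append independent uniform coordinates. Define
$$\chi(f)=9\{f(\tfrac13,\tfrac23)+f(\tfrac23,\tfrac13)\}-4 .$$
Let $g$ and $c^*$ be constant on the nine squares of side $1/3$, with values
$$g=\begin{pmatrix}4&1&-5\\1&-2&1\\-5&1&4\end{pmatrix},\qquad c^*=\begin{pmatrix}3/2&1/2&1\\1/2&2&1/2\\1&1/2&3/2\end{pmatrix},$$
where entry $(i,j)$ refers to the $i$-th interval in $u$ and the $j$-th in $v$. For every copula, $\chi(C)=\int g\,dC$. The rows and columns of $g$ sum to zero, and $\int g^2\,d\Pi=10$. Under independence, $\sqrt n\chi(\bar C_n)$, and hence $\sqrt n\chi(\hat C_n)$, is therefore asymptotically $N(0,10)$.

Let $C^*$ be the copula with density $c^*$. The function $C^*-\Pi$ is bilinear on each square. It equals $1/18$ at $(\frac13,\frac13)$ and $(\frac23,\frac23)$ and vanishes at the other vertices. Thus $C^*\ge\Pi$ and $\chi(C^*)=0$. Since $\chi$ is nondecreasing, order preservation gives
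$$\limsup_nP_{C^*}\big(\sqrt n\chi(\hat C_n)\le-y\big)\le\Phi(-y/\sqrt{10}),\qquad y\in\mathbb R, \tag{A.10}$$
where $\Phi$ is the standard normal distribution function.

Fix $b>0$. For large $n$, the function $c^*-bg/\sqrt n$ is the density of a copula $C^{(n)}$ with $\sqrt n\chi(C^{(n)})=-10b$. Under $C^*$, the log-likelihood ratio of $C^{(n)}$ to $C^*$ is asymptotically $N(-b^2I/2,\,b^2I)$, where
$$I=\int\frac{g^2}{c^*}\,d\Pi=\frac19\Big(\frac{64}3+2+8+50\Big)=\frac{244}{27}<10 .$$

Suppose that $\sqrt n\sup_CE_C\|\hat C_n-C\|\le r$ along a subsequence. Consider the test that rejects when $\sqrt n\chi(\hat C_n)\le-(10b-36r)$. By Markov's inequality, its power at $C^{(n)}$ is at least $1/2$. By (A.10) and the Neyman–Pearson lemma, its limiting power is at most
$$\Phi\big(b\sqrt I-(10b-36r)/\sqrt{10}\big).$$
Since $I<10$, this tends to zero as $b\to\infty$, a contradiction. ∎
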